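# In No Particular Order; Hashed and Recycled Gumbel Noise Guarantees Token Overlap at Every Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Responses of a language model can be made more alike by sampling them with shared noise. De Mijolla, Saddiq and Moore proposed recycling this noise, so that responses share tokens even at different positions. We ask how close such a sampler can come to the best joint law, chosen with knowledge of both inputs. For every $\varepsilon>0$ we construct a one-pass sampler that leaves each response distribution unchanged and has the following guarantee. On any two fixed sequences of $T$ next-token distributions, the expected number of unshared tokens is at most $C_\varepsilon W+\varepsilon T$, where $W$ is the minimum over all couplings. The constant depends on neither the length nor the vocabulary. When the sequences are within average total variation $\delta$ after reordering, we obtain an unshared fraction of $O(\sqrt{\delta\log(2/\delta)})$, and this bound extends to distributions that depend on earlier tokens. No sampler can improve on order $\delta^{3/4}$, and removing the additive term forces a constant at least linear in the vocabulary size.

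## 1 Introduction

A language model that is asked the same question in two ways often gives two different answers. Part of this variation comes from the sampler, and that part can be reduced by sharing randomness between responses, without changing the probability of either one.

The difficulty is that similar answers rarely line up. One may have a longer opening, or make its points in another order, and noise attached to positions is then of little use. De Mijolla et al. (2025) address this with Gumbel Consistency Sampling with Recycling (GCSwR), in which the noise of each token persists until that token is chosen. They prove that the marginals are preserved and observe higher token overlap in experiments. Their work leaves open how much overlap can be guaranteed.

We compare samplers with the best possible coupling of the two responses. That coupling sees both inputs in full, whereas a sampler sees one input, one step at a time. Our contributions are as follows.

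1. We construct a sampler that achieves nearly full overlap on two sequences of distributions **whenever any coupling comes sufficiently close to doing so**, uniformly over lengths and vocabularies (Theorem 5.1).
2. We give an explicit bound for arbitrary autoregressive models, in terms of how well their next-token distributions match up to reordering (Theorem 4.2).
3. We prove that no sampler has error proportional to the input distance with a vocabulary-free constant. The best rate lies between $\delta^{3/4}$ and $\sqrt{\delta\log(2/\delta)}$, up to constants (Theorem 6.1 and Corollary 6.2).
4. We show that GCSwR attains at least 30% of the optimal overlap on fixed sequences, while every sampler that uses each Gumbel vector only once can lose almost all of it (Theorems 4.1 and 6.4).

## 2 Related works

**Correlated sampling.** For a single token, shared randomness achieves at most twice the optimal disagreement probability (Kleinberg and Tardos, 2002). The Gumbel-max rule has this property (Angel and Spinka, 2019; Daliri et al., 2024), and its worst-case bound is optimal (Bavarian et al., 2020). On a general finite metric space, one can lose a factor logarithmic in the number of points (Charikar, 2002; Li and Anantharam, 2019). For bags of tokens this factor grows with the length and the vocabulary, and the construction needs the whole response distribution in advance.

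**Recycled clocks.** GCSwR is the next reaction method of stochastic simulation (Gibson and Bruck, 2000; Anderson, 2007), with tokens in place of reactions. Sharing its noise between runs is the common reaction path coupling of Rathinam et al. (2010). We use their Poisson representation.

**Techniques.** Concatenating hashes is standard in similarity search (Indyk and Motwani, 1998), and our random hash length plays the role of the random amount of conditioning in Raghavendra and Tan (2012). The split in Section 5 is related to the structure theory of Poisson multinomial distributions (Daskalakis et al., 2015), where the bounds depend on the dimension. Section 6 uses the test distributions of Angel and Spinka (2019, Proposition 6), the stacks of Diaconis and Fulton (1991), and the Fourier argument of Khot and Naor (2006).

## 3 Problem statement

Let the vocabulary have $N$ tokens. A prompted model assigns a next-token distribution $h_t$ to each prefix $Y_{1:t-1}$, and we call $h=(h_1,\dots,h_T)$ the *trace* of the response $Y$. Shorter responses are padded to length $T$ with a fixed token.

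A *sampler* computes $Y_t$ from a random seed and $h_1,\dots,h_t$. It is *exact* if, on every fixed sequence $p=(p_1,\dots,p_T)$, its outputs are independent with laws $p_t$. An exact sampler reproduces every autoregressive model, because it generates $y$ precisely when it outputs $y$ on the fixed trace of $y$. Throughout, $Y$ and $V$ are generated from the same seed.

Write $n(y)$ for the vector of token counts of $y$. The number of *unshared tokens* is
$$d(y,v)=\tfrac12\|n(y)-n(v)\|_1 .$$
The *overlap* is $T-d$, and the multiset Jaccard similarity is $(T-d)/(T+d)$.

For fixed sequences $p,q$, we use two benchmarks:
$$W(p,q)=\min_{\text{couplings}}\mathbb E\,d(Y,V),\qquad M(p,q)=\min_{\pi}\sum_{t}\mathrm{TV}(p_t,q_{\pi(t)}).$$
The first minimum is over all couplings of the two product laws, and the second is over permutations. Always $W\le M$, and the gap can be large. If $p$ alternates between $(\frac14,\frac34)$ and $(\frac34,\frac14)$ and $q$ is constantly $(\frac12,\frac12)$, then $M=T/4$ while $W=O(\sqrt T)$.

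For a vector $g$ of independent standard Gumbel variables, let $\xi_g(h)=\arg\max_x(\log h(x)+g(x))$. This token has law $h$, and (Angel and Spinka, 2019, Proposition 5)
$$\mathrm{TV}(h,h')\le P\big(\xi_g(h)\ne\xi_g(h')\big)\le 2\,\mathrm{TV}(h,h').\tag{1}$$

## 4 Approach

We first describe GCSwR in terms of clocks. Each token $x$ has a unit-rate Poisson process $\Pi_x$ and a clock $\Lambda(x)$, initially zero. On input $h$, the clocks advance at speeds $h(x)$ until one reaches a new point of its process, and that token is output. Taking $g(x)$ to be minus the logarithm of the distance to the next point recovers Algorithm 1 of de Mijolla et al.

**Theorem 4.1.** *For all fixed sequences $p,q$, GCSwR satisfies*
$$T-\mathbb E\,d(Y,V)\ge(1-\ln 2)\,\big(T-W(p,q)\big).$$

Theorem 4.1 is proved in Appendix A. Recycling alone cannot bring the overlap close to $T$, because two partly overlapping distributions compete for the same clocks and the outcome depends on which comes first (Theorem 6.4).

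Order matters little in two situations. Nearly identical distributions can exchange their Gumbel vectors at little cost. A clock advanced by very many steps ends near its mean, whatever their order. Our sampler, **Hash and Recycle (HaR)**, uses a hash of random length to put almost every step in one of these situations.

> **Algorithm 1: Hash and Recycle, with integer parameter $K\ge2$**
>
> **Seed (all independent):** a uniform $J\in\{0,\dots,K-1\}$; Gumbel-max rules $\xi_1,\dots,\xi_K$; Gumbel vectors $g_{b,j}$; the Poisson processes of one copy of GCSwR.
>
> For $t=1,\dots,T$:
> 1. Compute the bucket $b=H(h_t)=(\xi_1(h_t),\dots,\xi_J(h_t))$.
> 2. Let $j$ count the visits to $b$ in this response, including the present one.
> 3. If $j\le K^2$, output $\xi_{g_{b,j}}(h_t)$. Otherwise pass $h_t$ to GCSwR and output its token.

A step takes $O(KN)$ operations and no extra model calls. Each step uses either an unconsulted Gumbel vector or GCSwR, so HaR is exact even conditionally on $H$. In particular, each individual response is independent of $H$.

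In the next statement, $d$ is also applied to sequences of distributions, with each distribution treated as a symbol.

**Theorem 4.2.** *Let HaR generate $Y$ and $V$ from any two autoregressive models, with traces $h$ and $h'$. Let $\phi=\phi(Y)$ and $\phi'=\phi'(V)$ be any sequences of $T$ distributions, each determined by its own response. With $\varepsilon_K=(18\ln K+8)/K$,*
$$\mathbb E\,d(Y,V)\le 10\,\mathbb E\,d(\phi,\phi')+10K\,\mathbb E\big[M(h,\phi)+M(h',\phi')\big]+\varepsilon_KT .$$
*In particular, for fixed sequences,*
$$\mathbb E\,d(Y,V)\le 10K\,M(p,q)+\varepsilon_KT.\tag{2}$$

The proof is in Appendix B. One can read $\phi$ and $\phi'$ as idealised traces, free of the effects of wording. The sampler does not need to know them. A step with no counterpart in the other response costs a constant, a small perturbation costs $O(K)$ times its size, and all reordering together costs at most $\varepsilon_KT$.

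If $M(p,q)\le\delta T$, then taking $K=\lceil2\sqrt{\ln(2/\delta)/\delta}\,\rceil$ gives
$$\mathbb E\,d(Y,V)=O\big(\sqrt{\delta\log(2/\delta)}\big)\,T.\tag{3}$$
The same holds for any two models whose *independently sampled* traces satisfy $\mathbb E M(h,h')\le\delta T$. Indeed, an independent copy $r$ of $h'$ has $\mathbb E[M(h,r)+M(h',r)]\le3\delta T$ by the triangle inequality. Fix a value of $r$ that achieves this, and take $\phi=\phi'=r$.

## 5 Competing with the optimal coupling

To pass from $M$ to $W$, the sampler must ignore differences that average out over a response. We therefore hash only the part of a distribution that is significant relative to the probability mass seen so far.

Add to the seed a threshold $\lambda$, with $-\ln\lambda$ uniform on $[K^2,2K^2]$. At step $t$, let $a_t=\sum_{s\le t}p_s$ and define, coordinatewise,
$$p_t^-=\min(p_t,\lambda a_t),\qquad p_t^+=p_t-p_t^-,\qquad w_t=\|p_t^-\|_1>0.$$
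Pass to HaR the distribution $\tilde p_t$ that agrees with $p_t^+$ on the vocabulary and gives mass $w_t$ to an extra symbol $\bot$. If HaR returns a token, output it. If it returns $\bot$, sample from $p_t^-/w_t$ with a separate copy of GCSwR. We call this sampler **Split HaR**. It is exact, since token $x$ has conditional probability $p_t^+(x)+p_t^-(x)$.

**Theorem 5.1.** *For every $\varepsilon>0$ there are $K$ and $C_\varepsilon$ such that, for every vocabulary, every length $T$ and all fixed sequences $p,q$, Split HaR satisfies*
$$\mathbb E\,d(Y,V)\le C_\varepsilon\,W(p,q)+\varepsilon T .$$

Thus, if any coupling leaves at most a fraction $\varepsilon/C_\varepsilon$ of the tokens unshared, Split HaR leaves at most $2\varepsilon$. The main step of the proof (Appendix C) shows that the law of the token counts stably determines the significant parts of the distributions, up to order, with no dependence on the dimension.

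## 6 Limits of consistent sampling

### 6.1 The additive term is necessary

**Theorem 6.1.** *Let $C\ge1$ and $N\ge32C$. If an exact sampler satisfies $\mathbb E\,d(Y,V)\le C\,M(p,q)+\varepsilon T$ for all $T$ and all fixed $p,q$, then $\varepsilon\ge(120C)^{-3}$.*

Since $W\le M$, this also applies to Theorem 5.1. The constant factor available for one token therefore has no analogue for bags of tokens.

Let $\omega(\delta)$ be the infimum of the values $\omega$ such that, on every vocabulary, some exact sampler has $\mathbb E\,d\le\omega T$ whenever $M(p,q)\le\delta T$.

**Corollary 6.2.** *For $0<\delta<1$, we have $(\delta/120)^{3/4}\le\omega(\delta)\le O\big(\sqrt{\delta\log(2/\delta)}\big)$.*

With no additive term, the dependence on the vocabulary can be determined up to a logarithm.

**Theorem 6.3.** *For distributions whose probabilities are multiples of $1/Q$, there is an exact sampler with*
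$$\mathbb E\,d(Y,V)\le4N(\lceil\log_2Q\rceil+1)\,M(p,q).$$
*For $Q=N(N-1)$, the best such constant lies between $N/32$ and $O(N\log N)$.*

These three results are proved in Appendix D.

### 6.2 Simpler samplers and stronger feedback

Call a sampler *keyed* if at each step it chooses a key $\kappa$ not yet used in the response and outputs $\xi_{g_\kappa}(h_t)$. The vectors $g_\kappa$ are independent, and the key may depend on the distributions, on earlier tokens and on further independent shared randomness. Keying by position, or by a context hash with a counter, gives a keyed sampler.

**Theorem 6.4.**

*(a) For every even $T$ there are $p,q$ with $M(p,q)=0$ on which GCSwR has $\mathbb E\,d\ge T/24$.*

*(b) For every $\delta>0$ there are $N,T$ such that every keyed sampler has $\mathbb E\,d\ge(1-\delta)T$ on some fixed $p,q$ with $M(p,q)\le\delta T$.*

*(c) For every $\delta>0$ there are $N,T$ such that every exact sampler has $\mathbb E\,d\ge(1-\delta)T$ on some pair of autoregressive models that admit a coupling with $\mathbb E\,d\le\delta T$.*

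The proof is in Appendix E. By (a) and (b), neither half of HaR suffices alone. By (c), Theorem 5.1 cannot extend to unrestricted dependence on earlier tokens.

## 7 Conclusion

A one-pass sampler can match tokens across arbitrary positions while preserving each response distribution, with a guarantee that does not weaken with the length or the vocabulary. No keyed sampler has such a guarantee, which gives a mathematical reason to recycle noise. The price of ignoring order is polynomial in the accuracy.

Two questions remain. One is the exponent of $\omega(\delta)$, which we place between $1/2$ and $3/4$. The other is the true growth of $C_\varepsilon$.

## 8 Limitations

Theorem 5.1 concerns fixed sequences of distributions, and its constant comes from a compactness argument. Theorem 4.2 covers all models, but is informative only when their traces are similar. Its constants are not optimised: (2) is nontrivial only for $\delta$ of order $10^{-4}$ or smaller. Token overlap ignores word order and meaning, and prompts are assumed independent of the seed. We report no experiments.

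## A Proof for Theorem 4.1

Let $\tau_t$ be the duration of a step of GCSwR, so that the final clocks are $\Lambda=\sum_t\tau_th_t$.

**Lemma A.1.** *Suppose two runs each pass at most $T$ distributions to GCSwR, using the same processes $\Pi_x$. Suppose what a run passes depends only on its earlier outputs and on randomness $\zeta$ independent of these processes. Let $n,n'$ count the tokens returned by GCSwR.*

*(i) Given $\zeta$ and the outputs of one run, its durations are independent $\mathrm{Exp}(1)$ variables.*

*(ii) For each $x$, $\mathbb E\min(n_x,n'_x)=\mathbb E\min(\Lambda(x),\Lambda'(x))$ and $\mathbb E|n_x-n'_x|=\mathbb E|\Lambda(x)-\Lambda'(x)|$.*

*Proof.* Given the past of a run, the distances from its clocks to their next points are independent $\mathrm{Exp}(1)$ variables. The next duration is therefore $\mathrm{Exp}(1)$ and independent of the winning token. Later inputs do not use the durations, which gives (i).

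For (ii), fix $\zeta$ and all $\Pi_y$ with $y\ne x$. A run never inspects $\Pi_x$ beyond its clock. So $\Lambda(x)$ and $\Lambda'(x)$ are integrable stopping times for $\Pi_x$, as are their minimum and maximum. Since $n_x=\Pi_x(\Lambda(x))$, both claims follow from the optional stopping identity $\mathbb E\,\Pi_x(\sigma)=\mathbb E\sigma$. ∎

*Proof of the theorem.* Put $a=\sum_tp_t$ and $a'=\sum_tq_t$. Every coupling has expected overlap at most $\sum_x\min(a(x),a'(x))$.

Fix $x$ with $a(x),a'(x)>0$. Write $\Lambda(x)=a(x)U$ and $\Lambda'(x)=a'(x)U'$, where each of $U,U'$ is a convex combination of $\mathrm{Exp}(1)$ variables. By concavity, $\mathbb E\min(U,c)\ge1-e^{-c}$, and likewise for $U'$. Also
$$\min(U,U')\ge\min(U,c)+\min(U',c)-c.$$
Taking $c=\ln2$ gives $\mathbb E\min(\Lambda(x),\Lambda'(x))\ge(1-\ln2)\min(a(x),a'(x))$. Apply Lemma A.1(ii) and sum over $x$. ∎

## B Proof for Theorem 4.2

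For one run, let $m_b$ be the number of visits to bucket $b$, let $a_b$ be the sum of the distributions that visit it, and let $c_b=a_b/m_b$. Define
$$R=\sum_{b:\,m_b\le K^3}\ \sum_{t\in b}\|h_t-c_b\|_1,\qquad F=\sum_x\Big(\sum_{t\text{ passed to GCSwR}}h_t(x)^2\Big)^{1/2}.$$

**Lemma B.1.** *We have $\mathbb ER\le6T\ln K/K$ and $\mathbb EF\le2T/K$.*

*Proof.* The trace is independent of $J,\xi_1,\dots,\xi_K$, so we may fix it. Let $m_k(t)$ count the steps $s$ with $\xi_i(h_s)=\xi_i(h_t)$ for all $i\le k$. This is at least one and nonincreasing in $k$. When $J=k$, it is the size of the bucket $b$ containing $t$. Write $\mathbb E_k$ for expectation given $\xi_1,\dots,\xi_k$.

When $J=k$, the lower bound in (1) gives
$$\|h_t-c_b\|_1\le\frac2{m_k(t)}\sum_{s\in b}\mathrm{TV}(h_s,h_t)\le2\,\mathbb E_k\Big[1-\frac{m_{k+1}(t)}{m_k(t)}\Big]\le2\,\mathbb E_k\ln\frac{m_k(t)}{m_{k+1}(t)}.$$
Over those $k$ with $m_k(t)\le K^3$, the logarithms telescope to at most $3\ln K$. Averaging over $J$ and summing over $t$ bounds $\mathbb ER$.

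For $F$, again take $J=k$, and let $n_{b,x}$ count the $t\in b$ with $\xi_{k+1}(h_t)=x$. The vector $(h_t(x))_{t\in b}$ is the conditional mean of a zero-one vector with $n_{b,x}$ ones. By Jensen's inequality, its Euclidean norm is at most $\mathbb E_k\sqrt{n_{b,x}}$. Moreover,
$$\sum_x\sqrt{n_{b,x}}=\sum_{t\in b}m_{k+1}(t)^{-1/2}.$$
Only buckets with more than $K^2$ visits contribute to $F$, and the square root is subadditive. Hence
$$\mathbb EF\le\frac1K\sum_t\mathbb E\sum_{k=0}^{K-1}\mathbf 1\{m_k(t)>K^2\}\,m_{k+1}(t)^{-1/2}.$$
For each $t$, at most one $k$ has $m_k(t)>K^2\ge m_{k+1}(t)$, and its term is at most $1$. Every other term is at most $1/K$. The inner sum is therefore at most $2$. ∎

*Proof of the theorem.* Primes refer to the second run. Let $h_{b,j}$ be the distribution at the $j$th visit to $b$, or the zero vector if there is no such visit. Put
$$D=\sum_b\sum_{j\le K^2}\|h_{b,j}-h'_{b,j}\|_1,\qquad G=\sum_b\|a_b-a'_b\|_1.$$

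*Step 1: comparing counts.* Neither run consults $g_{b,j}$ before its $j$th visit to $b$, so the pair $(h_{b,j},h'_{b,j})$ is independent of $g_{b,j}$. By (1), this vector contributes at most $2\,\mathbb E\|h_{b,j}-h'_{b,j}\|_1$ to the expected $\ell_1$ distance between the counts. This includes the case where only one run uses it.

The sums of the distributions passed to GCSwR by the two runs differ by at most $G+D$. By Lemma A.1(i), the final clocks of the first run differ from its sum by at most $\mathbb EF$ in expected $\ell_1$ norm, and similarly for the second. Lemma A.1(ii) now gives
$$2\,\mathbb E\,d(Y,V)\le\mathbb E[3D+G+F+F'].\tag{4}$$

*Step 2: bounding $D$.* Fix a bucket and drop its index. By symmetry, assume $m\le m'$. If $m'>K^3$, the bucket contributes at most $2K^2\le2(m+m')/K$. Otherwise it contributes at most its share of $R+R'$ plus $m\|c-c'\|_1+(m'-m)$, where the first term is absent if $m=0$. We have
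$$m'-m\le\|a-a'\|_1,\qquad m(c-c')=a-a'+(m'-m)c'.$$
Consequently $D\le3G+R+R'+4T/K$. Substituting into (4) and using Lemma B.1,
$$\mathbb E\,d(Y,V)\le5\,\mathbb EG+\varepsilon_KT.\tag{5}$$

*Step 3: bounding $G$.* For any sequence $p$, let $\Phi(p)$ be the array of its bucket sums, so that $G=\|\Phi(h)-\Phi(h')\|_1$. The pair $(h,\phi)$ is a function of $Y$ and is therefore independent of $H$. By (1), two fixed distributions at total variation distance $\theta$ have different hashes with probability at most $2\theta\,\mathbb EJ=(K-1)\theta$. Summing along an optimal matching,
$$\mathbb E\|\Phi(h)-\Phi(\phi)\|_1\le\big(2(K-1)+2\big)\,\mathbb EM(h,\phi).$$
The same holds for the second run. Finally, $\|\Phi(\phi)-\Phi(\phi')\|_1\le2d(\phi,\phi')$ for every hash. The triangle inequality and (5) prove the theorem, and (2) is the case $\phi=\phi'=p$. ∎

## C Proof for Theorem 5.1

We first show that count laws determine the distributions behind them when the total mass is bounded. A nonnegative vector $v$ of mass $\|v\|_1\le1$ produces token $x$ with probability $v(x)$, and otherwise produces nothing. The *count law* of a family of such vectors is the law of the total counts under independent draws.

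**Lemma C.1.** *For all $B,\eta>0$ there is $\beta>0$ with the following property. Take two finite families on any finite vocabulary, each of total mass at most $B$, whose count laws are within $\beta$ in total variation. Then some partial matching between the families covers every vector of mass at least $\eta$, and its pairs are within $\eta$ in $\ell_1$.*

*Proof.* At most $4B/\eta$ vectors have mass at least $\eta/2$. Merge two tokens whenever every pairwise difference of these vectors has the same sign at both. This preserves all masses and the distances among these vectors, and it does not increase total variation. The number of merged tokens is bounded in terms of $B$ and $\eta$.

It therefore suffices, in a fixed dimension, to cover the vectors of mass at least $\eta$ by pairs within $\eta/2$. After unnecessary pairs are discarded, all matched vectors have mass at least $\eta/2$, so their distances were unchanged by merging.

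Suppose this fails along a sequence of examples whose total variation distances tend to zero. List each family by decreasing mass, padded with zeros, so that the $j$th vector has mass at most $B/j$. Pass to a subsequence along which every vector and both totals converge. For the first family, call the limits $v_j$ and $v$. Its generating functions
$$\mathbb E\prod_x(1+z_x)^{n_x}=\prod_j\big(1+\langle v_j^{(i)},z\rangle\big)$$
converge locally uniformly to the entire function
$$f(z)=e^{\langle v,z\rangle}\prod_j\big(1+\langle v_j,z\rangle\big)e^{-\langle v_j,z\rangle},$$
because factors of this last form are $1+O(j^{-2})$ uniformly on compact sets. The second family gives a limit $f'$ in the same way.

On the polydisc $|1+z_x|\le1$, two generating functions differ by at most twice the total variation distance. Hence $f=f'$ there, and so everywhere. For $w\ne0$, the order of vanishing of $f$ at a generic point of the hyperplane $\langle w,z\rangle=-1$ is the number of $j$ with $v_j=w$. The nonzero limit vectors of the two families therefore agree as multisets.

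Match the finitely many indices whose limits have mass at least $\eta/2$, pairing equal limits. Far along the sequence, these pairs are within $\eta/2$. They also cover every vector of mass at least $\eta$, since such a vector has index at most $B/\eta$. This is a contradiction. ∎

Next we remove the bound on the total mass. Put $A=\sum_t(p_t+q_t)$, and write $\hat r=(r-\lambda A)_+$ for a distribution $r$.

**Lemma C.2.** *For all $\lambda_0,\gamma\in(0,1)$ there is $C'$, independent of $N$ and $T$, such that for every $\lambda\ge\lambda_0$,*
$$\min_\pi\sum_t\|\hat p_t-\hat q_{\pi(t)}\|_1\le3\gamma T+C'\,W(p,q).$$

*Proof.* Call the $2T$ entries of $p$ and $q$ *items*, and let $S_r$ be the support of $\hat r$. Then $A(S_r)\le1/\lambda_0$, and each token lies in at most $1/\lambda_0$ of these supports.

Call $r$ *big* if $\|\hat r\|_1\ge\gamma$. The *relatives* of a big item $r$ are the items $s$ with $s(S_r)\ge\gamma/2$, and they include $r$. Put $m=\lceil2/(\lambda_0\gamma)\rceil$. Both $\sum_ss(S_r)$ and $\sum_rs(S_r)$ are at most $1/\lambda_0$. So a big item has at most $m$ relatives, and each item is a relative of at most $m$ big items.

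Let $U_r$ be the union of $S_s$ over the relatives of $r$, and put $B=m/\lambda_0$. Then $A(U_r)\le B$, and each token lies in at most $B$ of the sets $U_r$.

Take $\eta=\gamma/(4m)$ and the corresponding $\beta$ from Lemma C.1. Call a big item $r$ *good* if the count laws of $p$ and $q$, restricted to $U_r$, are within $\beta$. Under an optimal coupling, the distance between these laws is at most $\sum_{x\in U_r}\mathbb E|n_x(Y)-n_x(V)|$. These sums total at most $2BW$, so at most $2BW/\beta$ big items are not good.

Join items $s,s'$ by an edge when $\|\hat s-\hat s'\|_1\le\eta$, and let $r$ be good. Any item $s$ within $m$ edges of $r$ has $\|\hat s-\hat r\|_1\le\gamma/4$, and hence
$$s(S_r)\ge3\gamma/4.\tag{6}$$
An item at graph distance exactly $m$ would give $r$ at least $m+1$ relatives. So (6) holds throughout the component of $r$.

Apply Lemma C.1 to the restrictions of all items to $U_r$. By (6), each item $s$ of the component has a partner $s'$ from the other sequence, and $s'(S_r)\ge3\gamma/4-\eta\ge\gamma/2$. Both are relatives of $r$, so $\hat s$ and $\hat s'$ are supported in $U_r$. Therefore
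$$\|\hat s-\hat s'\|_1\le\sum_{x\in U_r}|s(x)-s'(x)|\le\eta,$$
and $s'$ lies in the same component. The component thus has a perfect matching between its $p$-items and $q$-items, at cost at most $\eta$ per pair.

Use such a matching in every component containing a good item, and pair the remaining items arbitrarily. A remaining item contributes at most $\gamma$ if it is not big, and at most $1$ otherwise. The total cost is at most $\eta T+2\gamma T+2BW/\beta$. ∎

*Proof of the theorem.* Condition on $\lambda$, and put $\Delta=\min_\pi\sum_t\|p_t^+-q_{\pi(t)}^+\|_1$. Since $M(\tilde p,\tilde q)\le\Delta$, inequality (2) shows that the tokens returned by HaR contribute at most $10K\Delta+\varepsilon_KT$ to $\mathbb E\,d$.

Let $I_t$ indicate that HaR returns $\bot$. The final clocks of the separate copy of GCSwR are $\Lambda=\sum_t(I_t\tau_t/w_t)\,p_t^-$. By exactness and Lemma A.1(i), the coefficients are independent, with mean $1$ and variance at most $2/w_t$. Using $p_t^-\le\lambda a_T$ and then Cauchy–Schwarz,
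$$\mathbb E\Big\|\Lambda-\sum_tp_t^-\Big\|_1\le\sum_x\Big(2\lambda\,a_T(x)\sum_t\frac{p_t^-(x)}{w_t}\Big)^{1/2}\le T\sqrt{2\lambda}.$$
Taking means under an optimal coupling gives $\|\sum_tp_t-\sum_tq_t\|_1\le2W$, so $\|\sum_tp_t^--\sum_tq_t^-\|_1\le2W+\Delta$. Apply Lemma A.1(ii) and average over $\lambda$:
$$\mathbb E\,d(Y,V)\le(10K+1)\,\mathbb E\Delta+W+\big(\varepsilon_K+\sqrt2\,e^{-K^2/2}\big)T.\tag{7}$$

It remains to compare $p_t^+$ with $\hat p_t$. For numbers $p\ge0$ and $0<a\le A$, direct integration gives
$$\int_0^\infty\big[\min(p,\lambda A)-\min(p,\lambda a)\big]\frac{d\lambda}\lambda=p\ln\frac Aa.$$
The density of $\lambda$ is at most $1/(K^2\lambda)$. Hence, for every token $x$, with zero terms omitted,
$$\mathbb E\sum_t|p_t^+(x)-\hat p_t(x)|\le\frac1{K^2}\sum_tp_t(x)\ln\frac{A(x)}{a_t(x)}\le\frac1{K^2}\int_0^{A(x)}\ln\frac{A(x)}s\,ds=\frac{A(x)}{K^2}.$$
The sum over $x$ is $2T/K^2$, and the same bound holds for $q$. Lemma C.2 with $\gamma=K^{-2}$ and $\lambda_0=e^{-2K^2}$ now gives $\mathbb E\Delta\le7T/K^2+C'W$.

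In (7), the coefficient of $T$ becomes $O(\log K/K)$, and the coefficient of $W$ depends only on $K$. Choose $K$ large enough in terms of $\varepsilon$. ∎

## D Proofs relating to the additive term

### D.1 Proof for Theorem 6.1

Fix $n=\lceil32C\rceil$ tokens. Let $u$ be uniform on them, and let $e_y$ be uniform on all of them except $y$. Then $\mathrm{TV}(u,e_y)=1/n$. Powers will denote repetition in a sequence.

For $0\le k\le n-2$, let $Z_{y,k}$ be the last output on the input $e_y^{k+1}$, and let $U_{y,k}$ be the last output on $e_y^ku$. These two runs share their first $k$ outputs, so the hypothesis gives
$$P(Z_{y,k}\ne U_{y,k})\le1/32+\varepsilon n.$$
Write $y\to x$ if $U_{y,k}=x$ for some $k$. For fixed $y$, the variables $Z_{y,k}$ are independent and uniform on $n-1$ tokens, so on average they take at least $(1-1/e)(n-1)$ distinct values. Each such value $x$ with $y\not\to x$ accounts for a separate disagreement. Therefore
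$$\sum_{x\ne y}P(y\to x)\ge(n-1)(0.6-\varepsilon n).$$
Averaging over unordered pairs, we find $x\ne y$ with
$$P(y\to x\text{ and }x\to y)\ge0.2-2\varepsilon n.\tag{8}$$

We now show that this event forces a dependence on order. Write $\mathcal B(s)$ for the bag output on input $s$. Fix $j,k$ and consider the equalities
$$\mathcal B(e_y^ke_x^j)=\mathcal B(e_x^je_y^k),\qquad \mathcal B(e_y^kue_x^j)=\mathcal B(e_y^ke_x^ju)=\mathcal B(e_x^jue_y^k).$$
Each compares two orderings of at most $2n$ distributions, so each fails with probability at most $2\varepsilon n$.

Suppose all three hold, with $U_{y,k}=x$ and $U_{x,j}=y$. Almost surely, $e_x$ never produces $x$. So $\mathcal B(e_y^kue_x^j)$ has one more $x$ than $\mathcal B(e_y^ke_x^j)$. Similarly, $\mathcal B(e_x^jue_y^k)$ has one more $y$ than $\mathcal B(e_x^je_y^k)$. By the equalities, appending the single step $u$ to $e_y^ke_x^j$ adds both an $x$ and a $y$, which is impossible.

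Thus $P(U_{y,k}=x,\ U_{x,j}=y)\le6\varepsilon n$. A union bound over $j,k$, combined with (8), gives $0.2\le8\varepsilon n^3$. Since $n\le33C$, we obtain $\varepsilon\ge(120C)^{-3}$. ∎

### D.2 Proof for Corollary 6.2

The upper bound is (3). For the lower bound, suppose a sampler on a sufficiently large vocabulary achieves $\omega\le1$. The case $T=1$ shows that $\omega\ge\delta$.

Given any $p,q$, interpolate linearly along an optimal matching. This joins $p$ to $q$ in at most $1+M(p,q)/(\delta T)$ steps, each of $M$-distance at most $\delta T$. By the triangle inequality, $\mathbb E\,d\le(\omega/\delta)M+\omega T$. Theorem 6.1 gives $\omega\ge(120\omega/\delta)^{-3}$, which rearranges to the claim. ∎

### D.3 Proof for Theorem 6.3

Let $L=\lceil\log_2Q\rceil$, and choose independent uniform shifts $s_x$ modulo $2^L$. For $0\le\ell\le L$, let $p^{(\ell)}(x)$ be the largest integer at most $Qp(x)$ that is congruent to $s_x$ modulo $2^\ell$, replaced by zero if negative. Put $p^{(L+1)}=0$. Given the shifts, $p^{(\ell)}$ determines $p^{(\ell+1)}$, and each coordinate falls by at most $2^\ell$ between them.

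For each possible nonzero vector $v$ at level $\ell$, with successor $v'$, give the site $(\ell,v)$ a stack of independent instructions. An instruction says "output $x$" with probability $(v(x)-v'(x))/\|v\|_1$, and otherwise says "move to $(\ell+1,v')$". To sample from $p$, start at $(0,Qp)$ and follow the top instructions, discarding each after use. Given the past, the probability of outputting $x$ is
$$\sum_\ell\big(p^{(\ell)}(x)-p^{(\ell+1)}(x)\big)/Q=p(x),$$
so the sampler is exact. By induction on the level, the number of visits to each site depends only on the seed and the multiset of inputs. So does the output bag.

It therefore suffices to replace a single input $p$ by $q$, and we may assume it comes last. The two walks give the same token unless one stops at a level where $p^{(\ell)}\ne q^{(\ell)}$. Given the shifts, each stops at level $\ell$ with probability at most $N2^\ell/Q$. Over the shifts,
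$$P(p^{(\ell)}\ne q^{(\ell)})\le2Q\,\mathrm{TV}(p,q)/2^\ell.$$
Summing over both walks and all levels gives $4N(L+1)\,\mathrm{TV}(p,q)$. Replacing the inputs one at a time proves the upper bound.

For the lower bound, run the proof of Theorem 6.1 with $n=N$ and $\varepsilon=0$. It uses only multiples of $1/(N(N-1))$, and it gives a contradiction if $C\le N/32$. ∎

## E Proof for Theorem 6.4

**Part (a).** Let $p$ be uniform on $\{1,2\}$ and $q$ uniform on $\{1,3\}$. With probability $1/3$, token $1$ has the smallest initial Gumbel value. The input $(p,q)$ then starts with token $2$, and $(q,p)$ starts with token $3$. The bags can then agree only if both are $\{2,3\}$, which by exactness has probability at most $1/4$. Hence $\mathbb E\,d\ge1/12$. Repeat on $T/2$ disjoint triples of tokens.

**A code construction.** Parts (b) and (c) adapt the argument of Khot and Naor (2006). Let $k\ge4$ be a power of two, and let $\mathbb F$ be the field with $k^2$ elements. Let $\mathcal C\subset\mathbb F^{\mathbb F}$ consist of the evaluations of polynomials of degree less than $k$. Every nonzero word of its dual code has weight greater than $k$.

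Choose $u\in\mathbb F^{\mathbb F}$ uniformly, and obtain $v$ by resampling each coordinate independently with probability $\rho=k^{-1/2}$. Write $\mathrm{agr}$ for the fraction of agreeing coordinates, taken to be zero if either argument is a dummy value $*$.

**Lemma E.1.** *Suppose $f(u)\in(u+\mathcal C)\cup\{*\}$ depends only on the coset $u+\mathcal C$. With $\alpha=4/k+e^{-\sqrt k}$,*
$$\mathbb E\,\mathrm{agr}(f(u),f(v))\le\alpha\,P(f(u)\ne*).$$

*Proof.* The indicator $\psi(u)=\mathbf 1\{f(u)_j=a\}$ is invariant under $\mathcal C$, so its Fourier transform is supported on the dual code. Resampling multiplies a coefficient of weight $w$ by $(1-\rho)^w$. Hence
$$\mathbb E\,\psi(u)\psi(v)\le(\mathbb E\psi)^2+e^{-\rho k}\,\mathbb E\psi.$$
Sum over $a$ and average over $j$. The second term becomes $e^{-\sqrt k}P(f(u)\ne*)$. The first becomes $\mathbb E\,\mathrm{agr}(f(u),f(u'))$, where $u'$ is independent and uniform.

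A fixed word agrees with some member of $u'+\mathcal C$ in at least $3k$ places with probability at most
$$k^{2k}\binom{k^2}{3k}k^{-6k}\le\frac{k^{2k}}{(3k)!}\le\frac1k.$$
So the first term is at most $(4/k)P(f(u)\ne*)$. ∎

With probability at least $1/2$, the words $u,v$ differ in at most a fraction $2\rho$ of their coordinates. Call such a pair *close*.

**Part (c).** The model for $u$ emits the tokens $(j,w_j)$, $j\in\mathbb F$, in a fixed order, with $w$ uniform on $u+\mathcal C$. Here $T=k^2$. For a close pair, translation by $v-u$ is a coupling with $d\le2\rho T$.

For almost every seed, an exact sampler defines a function $f$ as in Lemma E.1. Its expected overlap, averaged over $(u,v)$, is therefore at most $\alpha T$. For some close pair it is at most $2\alpha T$. Take $k$ large.

**Part (b).** Use the vocabulary $\mathbb F\times\mathbb F\times\{1,\dots,S\}$, and let $p_w$ be uniform on the tokens $(j,w_j,i)$. Then $\mathrm{TV}(p_w,p_{w'})=1-\mathrm{agr}(w,w')$. The input for $u$ lists $p_w$, for $w\in u+\mathcal C$, in lexicographic order. Here $T=|\mathcal C|$, and a close pair has $M\le2\rho T$.

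Fix a key $\kappa$ and all of the seed except $g_\kappa$. Let $f_\kappa(u)$ be the word at which this key is used, or $*$ if it is unused. This does not depend on $g_\kappa$. By (1), the two runs obtain the same token from $\kappa$ with probability at most $\mathrm{agr}(f_\kappa(u),f_\kappa(v))$. Each run uses exactly $T$ keys, so Lemma E.1 bounds the expected number of such agreements by $\alpha T$.

It remains to consider equal tokens from different keys. For each $(j,a)$, a Gumbel vector has a uniformly random best tag $i$, and it can only output $(j,a,i)$ with that tag. The two runs consult at most $2T$ distinct vectors, which are independent in their order of first use. Some two share a best tag for some $(j,a)$ with probability at most $2T^2k^4/S$. For large $S$ this is at most $\alpha$.

The average overlap is then at most $2\alpha T$, so some close pair has expected overlap at most $4\alpha T$. Taking $k$ large completes the proof. ∎
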